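# The largest possible quantum advantage in learning lossy bosonic channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonclassical probes can shorten the learning of a single-mode channel by many orders of magnitude, which suggests that exponential speedups need no growth in system size. We determine how large the speedup can be when the learning task is arbitrary. Suppose a random displacement channel on a fixed number of modes is probed with transmissivity $\eta<1$. We prove that whatever a quantum protocol decides in $N$ uses can be decided in $N^{2/(1-\eta)+o(1)}$ uses with vacuum probes and homodyne detectors. The quantum protocol may use unlimited energy, entanglement, feedback and error correction. The exponent is exact for one mode when $\eta\ge1/2$ and for two or more modes at every $0<\eta<1$, even if the classical probes are read out collectively. The same power law bounds the advantage for arbitrary bosonic channels, up to a polynomial in the photon cutoff. For displacements along one quadrature the exact exponent is $1/(1-\eta)$, and for a fixed squeezed probe it is $e^{2r}$. Without loss, the Fourier bandwidth of any fixed probe with finite photon-number moments determines its largest exponent within a factor of two. A superpolynomial advantage in displacement learning thus requires a growing number of modes, or else vanishing loss.

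## I. INTRODUCTION

Quantum probes and measurements can reduce the number of experiments needed to learn an unknown process. For qubit systems [1] and for bosonic displacement channels [2, 3], the first exponential separations grew with the number of qubits or modes. Baiju et al. [4] asked whether a fixed, unentangled system can do as well. They studied one mode and a displacement distribution carrying a fringe of frequency $\beta_0$. Classical probes need $e^{\Omega(\beta_0^2)}$ samples to see this fringe. Fixed squeezing lowers the constant in the exponent, and squeezing that grows with $\beta_0$ gives constant cost. They proposed that the underlying resource is the accessible Fourier bandwidth.

Further single-mode separations were found by Cotler, Danielson and Kannan [5] and by Kannan et al. [6]. Polloreno and Smith [7] then determined the cost of learning one Fourier component with a lossless probe of given mean energy. Noise has been studied for particular learning protocols and tasks [2, 8].

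These results proceed one task at a time. For the fringe of Ref. [4] at fixed squeezing, the ratio of the classical cost $N_C$ to the quantum cost $N_Q$ grows exponentially with $\beta_0^2$, yet $N_C$ is only a power of $N_Q$. Could a different task give the same hardware a superpolynomial advantage? Could entanglement or error correction preserve such an advantage under loss? In parameter estimation, general theorems show that loss reduces the Heisenberg advantage to a constant factor [9]. To our knowledge, no corresponding theorem was available for general bosonic learning tasks.

Here we prove such a theorem and find the optimal exponent. We also show that the bandwidth proposed in Ref. [4] controls the advantage of a fixed probe on all displacement tasks at once.

Several ingredients are known. Placing the unknown parameter in the environment is a standard way to remove adaptivity [10]. Band-limited $P$ functions underlie coherent-state process tomography [11], and extrapolation from coherent probes is studied in Ref. [12]. We also use U-statistics [13]. Our lower bounds build on two observations of Ref. [7]: interfering two momentum windows halves the exponent for seeing a fringe, and random momentum kicks undo this saving. The new steps are a reconstruction of an entire $N$-use protocol from classical-probe data at polynomial cost, and a family of tasks in which the kicks handicap only the classical learner.

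## II. QUANTUM LEARNING WITH LOSSY MODES

### A. Channel Model and Inference Tasks

The device is $\mathcal N\circ\mathcal L_\eta^{\otimes n}$. Here $\mathcal L_\eta$ is pure loss of known transmissivity $\eta$, and $\mathcal N$ is an unknown channel with $n$ input modes. The main example is the random displacement channel

$$\Lambda_p(\rho)=\int p(d\alpha)\,D(\alpha)\rho D(\alpha)^\dagger ,$$

where $p$ is any probability measure on $\mathbb C^n$. Loss after the displacement can be moved before it by rescaling $p$, and added thermal noise can be absorbed into $p$.

A *quantum protocol* interleaves independent uses of the device with arbitrary operations on the signal and a noiseless memory. In a *classical-probe protocol* every input is a coherent state. Its amplitude may be random and may depend on earlier outcomes, and the outputs may be stored and measured collectively. This class contains the classical benchmark of Ref. [4].

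A *decision task* consists of two sets of channels. A protocol solves it if it accepts each channel in the first set, and rejects each channel in the second, with probability at least $2/3$. Let $N_Q$ and $N_C$ be the least numbers of uses for the two kinds of protocol. The *advantage exponent* is

$$\Gamma=\inf\{\gamma:\ \text{for some } C,\ N_C\le C\,N_Q^{\gamma}\ \text{for every decision task}\}.$$

A superpolynomial advantage exists exactly when $\Gamma=\infty$. We use the same notation when the channels or the quantum probes are restricted.

### B. The Deconvolution Estimator for a Whole Protocol

The exponent can be anticipated as follows. Loss damps the Fourier component at frequency $\beta$ by $e^{-(1-\eta)|\beta|^2/2}$, whatever the probe. To accuracy $\epsilon$, an $N$-use protocol is therefore blind beyond the radius $R$ given by $e^{-(1-\eta)R^2/2}\approx\epsilon/N$.

A vacuum probe damps the same component by $e^{-|\beta|^2/2}$. Deconvolution up to radius $R$ turns each vacuum sample into an unphysical but nearly unbiased substitute for one use of the device. The substitute has norm $B\approx e^{\eta R^2/2}$.

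Inserting $N$ substitutes into the protocol and averaging independent runs gives the usual quasiprobability overhead $B^{2N}$ [14]. We instead average over all ways of assigning $M$ samples to the $N$ slots. Two random assignments rarely share a sample, so it suffices to take

$$M\approx N^2B^2/\epsilon^2\approx e^{R^2}\approx (N/\epsilon)^{2/(1-\eta)} .$$

The Supplementary Material (SM) makes this argument rigorous.

## III. RESULTS

### Result 1: A Power Law for Every Task

**Theorem 1.** *Fix $0<\eta<1$ and $\gamma>2/(1-\eta)$. There is a constant $C=C(\eta,\gamma)$ such that the following hold for all $n,N\ge1$ and $0<\epsilon\le1$.*

*(a) Let $\mathcal N=\Lambda_p$. The acceptance probability of any $N$-use quantum protocol can be estimated, with root-mean-square error at most $\epsilon$ for every $p$, from*

$$M=\left\lceil C^n(N/\epsilon)^\gamma\right\rceil$$

*vacuum probes. Each output mode is measured at once with a beam splitter and two homodyne detectors. The settings are drawn independently from a distribution that depends only on $\eta$ and $\gamma$.*

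*(b) Let $\mathcal N$ be an arbitrary channel with an arbitrary output system. Suppose the inputs of the quantum protocol have at most $E$ photons per mode. Then the same accuracy is achieved with $\lceil C^n(E+1)^{2n}(N/\epsilon)^\gamma\rceil$ independently chosen coherent probes and a collective measurement.*

Part (a) assumes nothing about the energy of the probe or the support of $p$. Its modes may also be successive time bins with quantum control between them.

**Corollary 1.** *With $\eta,\gamma$ as above and a possibly larger $C$:*

1. *Every decision task about displacement channels satisfies $N_C\le C^nN_Q^\gamma$.*
2. *Suppose $N$ quantum uses estimate a parameter $\theta(p)$ in a metric space to accuracy $\epsilon$ with probability $2/3$. If the parameter space has an $\epsilon$-net of size $L\ge2$, then $O(C^nN^\gamma\log L)$ vacuum probes achieve accuracy $3\epsilon$ with probability $2/3$.*
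3. *Suppose an $N$-use protocol solves a decision task about arbitrary channels, with mean photon number at most $\bar E$ in each input. Then $N_C\le C^n(\bar E+1)^{2n}N^{\gamma+4n}$.*

Loss is essential. At $\eta=1$, the tasks of Ref. [4] have $N_Q=O(1)$ and $N_C=e^{\Omega(\bar E)}$. Any fixed loss turns this exponential into a polynomial, for every channel and every decision task. The proofs are in SM Sec. S2.

### Result 2: The Exact Exponent

For a single Fourier component, the bounds of Ref. [7] and Lemma 1 of the SM give the power $1/(1-\eta)$. Other tasks reach twice this power.

**Theorem 2.** *For random displacement channels on a fixed number $n$ of modes,*

$$\Gamma=\frac{2}{1-\eta}$$

*if $n=1$ and $1/2\le\eta<1$, or if $n\ge2$ and $0<\eta<1$. The lower bound is attained by explicit binary hypothesis tests. For $n=1$ and $0<\eta<1/2$ we have $2\le\Gamma\le2/(1-\eta)$.*

The tests mix a fringe with a known background, which we call a mask. The best receiver reads the fringe in the far tails of the momentum distribution, where there is little noise. Quantum and classical probes must look in different places. The mask covers the place used by the classical probe and leaves the other one dark (SM Sec. S3).

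The model of Ref. [4] has displacements along one quadrature only, so it has no room for such a mask. There the exponent halves, and the simulation can reproduce the entire output of the protocol.

**Theorem 3.** *Let $n=1$, let $p$ be supported on the real axis, and let $0<V<1$. Consider either lossless protocols whose probes are squeezed vacua of variance $V=e^{-2r}$ in the displaced quadrature, or arbitrary quantum protocols with $1-\eta=V$. For $0<\epsilon\le1/2$, the output distribution of any such $N$-use protocol can be sampled within total variation distance $2\epsilon$ using $\lceil (N/\epsilon^2)^{1/V}\rceil$ vacuum probes. In both cases $\Gamma=1/V$.*

The simulation replaces squeezing before the channel by a heralded filter after it (SM Sec. S4). At the strongest squeezing reported in Ref. [4], 8.54 dB, no task in that model has an exponent above $7.2$.

### Result 3: Fourier Bandwidth Controls Every Fixed Probe

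Now remove the loss and allow displacements in both quadratures. Let every use be probed with a fresh copy of a state $\rho$ of one signal mode $S$ and an optional ancilla, with arbitrary collective readout. Define

$$\chi_\rho(\beta)=\operatorname{Tr}_S[\rho D(\beta)],\qquad
\kappa(\rho)=\min\Big\{1,\ \liminf_{|\beta|\to\infty}\frac{-2\log\|\chi_\rho(\beta)\|_1}{|\beta|^2}\Big\}.$$

Without an ancilla, $\chi_\rho$ is the ordinary characteristic function. The number $\kappa^{-1/2}$ is the factor by which the probe widens the Fourier bandwidth of the vacuum.

**Theorem 4.** *If all photon-number moments of the signal mode are finite, then*

$$\frac1{\kappa(\rho)}\le\Gamma(\rho)\le\frac2{\kappa(\rho)} .$$

*In particular, $\rho$ gives a superpolynomial advantage on some family of displacement tasks if and only if $\kappa(\rho)=0$. The vacuum attains the lower bound and the single-photon state attains the upper bound.*

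Squeezed, Fock and cat states have $\kappa>0$, so their advantage is always polynomial. Other fixed unentangled probes do better. A cubic-phase state gives $N_C\ge\exp[\Omega(\log^2N_Q)]$. A state with mean photon number $1/4$ and heavy tails gives $N_C\ge\exp[\Omega(\sqrt{N_Q})]$. The proofs are in SM Sec. S5. By Theorem 1, both separations become polynomial under any fixed loss.

### Result 4: Many Modes

The exponential dependence on $n$ in Theorem 1 is necessary, however strong the loss (SM Sec. S6).

**Theorem 5.** *For every $0<\eta<1$ there is $c>0$ such that, for all large $n$, some pair of $n$-mode displacement distributions has $N_Q=1$ and $N_C\ge e^{cn}$.*

## IV. CONCLUSION & DISCUSSION

A fixed, unentangled mode can give a superpolynomial advantage in displacement learning, but only without loss. For a fixed probe with finite moments, it does so exactly when the characteristic function has no Gaussian envelope. At fixed loss the advantage obeys a power law whose largest exponent we have determined, and a superpolynomial separation requires $n/\log(2N_Q)$ to be unbounded. The separations of Refs. [2, 15] use many spatial or temporal modes and so escape this restriction. The power can still be large in practice, since $\eta=0.9$ allows $\Gamma=20$.

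Our bounds count channel uses. We do not claim that the estimator can be evaluated efficiently. The exact exponent for one mode with $\eta<1/2$ remains open, as does the position of a general probe within the interval of Theorem 4.

## References

1. H.-Y. Huang et al., Science **376**, 1182 (2022).
2. C. Oh et al., Phys. Rev. Lett. **133**, 230604 (2024).
3. Z.-H. Liu et al., Science **389**, 1332 (2025).
4. A. A. Baiju et al., *Quantum advantage in learning single mode bosonic channels*, arXiv:2609.30374.
5. J. Cotler, D. L. Danielson and I. Kannan, arXiv:2602.17591.
6. I. Kannan et al., arXiv:2608.13521.
7. A. Polloreno and G. Smith, *The quantum limit for learning a Fourier component of random displacements*, arXiv:2612.29297.
8. J. Cotler, W. Gong and I. Kannan, *Noisy quantum learning theory*, Nat. Commun. (2026).
9. B. M. Escher, R. L. de Matos Filho and L. Davidovich, Nat. Phys. **7**, 406 (2011); R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, Nat. Commun. **3**, 1063 (2012).
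10. M. Takeoka and M. M. Wilde, arXiv:1611.09165.
11. M. Lobino et al., Science **322**, 563 (2008); see also S. Rahimi-Keshari et al., arXiv:1009.3307.
12. J. L. Pereira, Q. Zhuang and L. Banchi, arXiv:2502.04454.
13. W. Hoeffding, Ann. Math. Stat. **19**, 293 (1948); M. Guţă and C. Butucea, J. Math. Phys. **51**, 102202 (2010).
14. H. Pashayan, J. J. Wallman and S. D. Bartlett, Phys. Rev. Lett. **115**, 070501 (2015).
15. F. A. Mele et al., arXiv:2609.38678; S. Park and C. Oh, arXiv:2610.14424.
16. B. Yurke, S. L. McCall and J. R. Klauder, Phys. Rev. A **33**, 4033 (1986).
17. L. Nirenberg, Ann. Scuola Norm. Sup. Pisa **13**, 115 (1959).
18. C. A. Fuchs and C. M. Caves, Open Syst. Inf. Dyn. **3**, 345 (1995); C. A. Fuchs and J. van de Graaf, IEEE Trans. Inf. Theory **45**, 1216 (1999).
19. A. M. Perelomov, Theor. Math. Phys. **6**, 156 (1971); K. Zhu, *Analysis on Fock Spaces* (Springer, 2012), Ch. 1.
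20. M. Ozols, M. Roetteler and J. Roland, ACM Trans. Comput. Theory **5**, 11 (2013).
21. P. Hausladen et al., Phys. Rev. A **54**, 1869 (1996); A. D. Wyner, IEEE Trans. Inf. Theory **21**, 163 (1975).

---

# Supplementary Material

## S1. Notation and Problem Setup

### A. Operator conventions

Let $D(\beta)=e^{\beta a^\dagger-\bar\beta a}$ and $e_\beta(\alpha)=e^{\beta\bar\alpha-\bar\beta\alpha}$. Then

$$D(\alpha)^\dagger D(\beta)D(\alpha)=e_\beta(\alpha)D(\beta),\qquad D(z)D(\beta)D(z)=D(\beta+2z). \tag{S1}$$

The Fourier transform and its inverse are

$$\hat f(\beta)=\int f(\alpha)e_\beta(\alpha)\,d^2\alpha,\qquad \check F(\alpha)=\pi^{-2}\int F(\beta)e_{-\beta}(\alpha)\,d^2\beta .$$

A trace-class operator $X$ on a mode and an ancilla is determined by $\chi_X(\beta)=\operatorname{Tr}_S[XD(\beta)]$. The coherent state $|\alpha\rangle$ has $\chi(\beta)=e_\beta(\alpha)e^{-|\beta|^2/2}$.

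We have $\partial_\beta D=D\,(a^\dagger+\bar\beta/2)$ and $\partial_{\bar\beta}D=-D\,(a+\beta/2)$. Hence each derivative of order $j$ has the form

$$\partial^jD(\beta)=D(\beta)\,P_j(a,a^\dagger,\beta,\bar\beta) \tag{S2}$$

with a polynomial $P_j$ of degree at most $j$.

Wave functions are written in the eigenbasis of $\hat y=(a-a^\dagger)/2i$, with eigenvalue $t$. The vacuum is $\psi(t)=(2/\pi)^{1/4}e^{-t^2}$. For real $x$ and $y$, $D(x)$ multiplies by $e^{-2ixt}$ and $D(iy)$ translates by $y$.

We write $\rho_p=\int p(d\alpha)|\alpha\rangle\langle\alpha|$ for the output of a vacuum probe, and $\operatorname{Im}X=(X-X^\dagger)/2i$. The norm $\|F\|_{C^j}$ is the largest supremum norm of the derivatives of $F$ of order at most $j$. Constants $C$ may change from line to line. They never depend on $n,N,E,\epsilon,p$ or the frequency.

### B. Loss as a finite gain

Put $\rho_p^{g}=\int p(d\alpha)|g\alpha\rangle\langle g\alpha|$. The next lemma combines environment simulation [10] with an SU(1,1) interferometer [16].

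**Lemma 1.** *Let $g=(1-\eta)^{-1/2}$.*

*(i) There is a fixed channel $\mathcal B$ with $\Lambda_p\circ\mathcal L_\eta^{\otimes n}(X)=\mathcal B^{\otimes n}(X\otimes\rho_p^g)$. Hence every $N$-use protocol is a measurement on $(\rho_p^g)^{\otimes N}$.*

*(ii) For each $1\le g'<g$, one use of the device prepares $\rho_p^{g'}$.*

*Proof.* Work mode by mode at a fixed displacement $\alpha$. The output mode is

$$a_{\rm out}=\sqrt\eta\,a+\sqrt{1-\eta}\,(a_{\rm env}+g\alpha),$$

with $a_{\rm env}$ in vacuum. This is a beam splitter $\mathcal B$ whose second port carries $|g\alpha\rangle$, which proves (i).

For (ii), take $0\le s<1$ and vacuum modes $a_0,b_0$. Prepare the signal $a=(a_0+sb_0^\dagger)/\sqrt{1-s^2}$ and the idler $b=(b_0+sa_0^\dagger)/\sqrt{1-s^2}$. A two-mode squeezer after the device produces the mode

$$\frac{a_{\rm out}-\sqrt\eta\,s\,b^\dagger}{\sqrt{1-\eta s^2}}=\frac{\sqrt{\eta(1-s^2)}\,a_0+\sqrt{1-\eta}\,a_{\rm env}+\alpha}{\sqrt{1-\eta s^2}} .$$

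This mode is in the coherent state of amplitude $\alpha/\sqrt{1-\eta s^2}$. ∎

As $g'\to g$, $\rho_p^{g'}\to\rho_p^g$ in trace norm. So a test between two fixed distributions that succeeds with probability $3/4$ on $N$ copies of $\rho^g_p$ shows that $N_Q\le N$.

### C. Frequency bands

**Lemma 2.** *Let $F$ be a smooth function from $\mathbb C$ to a Banach space, supported in a disc of radius one.*

*(i) $\int\|\check F(\alpha)\|\,d^2\alpha\le C\,\|F\|_{C^0}^{1/2}\|F\|_{C^4}^{1/2}$.*

*(ii) If $F=\chi_X$, with its values measured in trace norm, then $\|X\|_1\le C\|F\|_{C^4}$.*

*Proof.* The Laplacian in $\beta$ multiplies $e_{-\beta}(\alpha)$ by $-4|\alpha|^2$. Integration by parts gives

$$\|\check F(\alpha)\|\le C\min\{\|F\|_{C^0},\ |\alpha|^{-4}\|F\|_{C^4}\},$$

and integrating this bound gives (i).

Fix a smooth compactly supported function equal to one on the unit disc. Let $W_0$ be the operator with this characteristic function. It has a Schwartz integral kernel, so it is trace class. Let $z$ be the centre of the disc supporting $F$, and put $W=D(-z/2)W_0D(-z/2)$. By (S1), $\chi_W=1$ on that disc. Therefore

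$$X=\int D(\alpha)WD(\alpha)^\dagger\otimes\check F(\alpha)\,d^2\alpha ,$$

since both sides have characteristic function $F$. Now (ii) follows from (i) and $\|W\|_1=\|W_0\|_1$. ∎

Choose a smooth function $\varphi$ supported in the unit disc whose translates $\varphi_m(\beta)=\varphi(\beta-m)$, $m\in\mathbb Z+i\mathbb Z$, sum to one. Put $k_m=\check\varphi_m$.

We treat two *responses* $\sigma_\alpha=U_\alpha\sigma_0U_\alpha^\dagger$ together.

- **Loss:** $\sigma_0=|0\rangle\langle0|$, $U_\alpha=D(g\alpha)$ and $\kappa=g^{-2}=1-\eta$.
- **Fixed probe:** $\sigma_0=\rho$ has finite photon-number moments, $U_\alpha=D(\alpha)$ and $\kappa=\kappa(\rho)>0$.

For $f\in L^1$ write $\sigma[f]=\int f(\alpha)\sigma_\alpha\,d^2\alpha$. Then

$$\sigma[f*f']=\int f(\alpha)\,U_\alpha\sigma[f']U_\alpha^\dagger\,d^2\alpha,\qquad \|\sigma[f*f']\|_1\le\|f\|_{L^1}\|\sigma[f']\|_1. \tag{S3}$$

**Lemma 3.** *For either response and each $0<\kappa'<\kappa$,*

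$$\|\sigma[k_m]\|_1\le Ce^{-\kappa'|m|^2/2},\qquad \sum_m\sigma[k_m]=\sigma_0 .$$

*Proof.* For loss, $\sigma[k_m]$ has characteristic function $\varphi_m(g\beta)e^{-|\beta|^2/2}$. This is supported in a disc of radius $1/g\le1$ about $m/g$. Its $C^4$ norm is at most $Ce^{-\kappa|m|^2/2+C|m|}$, so Lemma 2(ii) gives the bound.

For a fixed probe, the characteristic function is $\varphi_m\chi_\rho$. Choose $\kappa_1\in(\kappa',\kappa)$. The definition of $\kappa$ gives $\|\chi_\rho(\beta)\|_1\le Ce^{-\kappa_1|\beta|^2/2}$. By (S2) and the moment assumption, $\chi_\rho$ is smooth and

$$\|\partial^j\chi_\rho(\beta)\|_1\le\|P_j\rho^{1/2}\|_2\le C_j(1+|\beta|)^j .$$

On a unit disc, the Gagliardo–Nirenberg inequality [17] states that $\|F\|_{C^4}\le C_j\|F\|_{C^0}^{1-4/j}\|F\|_{C^j}^{4/j}$ for $j>4$. It extends to Banach-valued $F$ by applying linear functionals. Apply it to $\chi_\rho$ on the disc about $m$, with $j$ so large that $(1-4/j)\kappa_1>\kappa'$. Lemma 2(ii) again gives the bound.

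In both cases the series converges absolutely, and its sum has the characteristic function of $\sigma_0$. ∎

## S2. Achievable Sample Complexity with Classical Probes

### A. Deconvolution of one band

For each $m$ put $\hat m=m/|m|$, with $\hat 0=1$, and $s=1/(1+|m|)$. *Measurement $m$* splits the mode on a beam splitter of transmissivity $1/(1+s)$. On input $|\alpha\rangle$, homodyne detection of the transmitted and reflected beams estimates $\operatorname{Im}(\hat m\bar\alpha)$ and $\operatorname{Re}(\hat m\bar\alpha)$, respectively. The errors are independent centred Gaussians of variances $(1+s)/4$ and $(1+1/s)/4$.

The outcome is thus $Y=\alpha+Q_m$, where

$$\mathbb E\,e_\beta(Q_m)=e^{-q_m(\beta)/2},\qquad q_m\big((u+iv)\hat m\big)=(1+s)u^2+(1+1/s)v^2 .$$

Let $h_m$ be the inverse Fourier transform of $\varphi_me^{q_m/2}$, and define

$$S_m(y)=U_y\,\sigma[h_m]\,U_y^\dagger .$$

**Lemma 4.** *For either response, every $\alpha$, and each $0<\kappa'<\kappa$,*

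$$\mathbb E\,S_m(\alpha+Q_m)=U_\alpha\sigma[k_m]U_\alpha^\dagger,\qquad \|S_m(y)\|_1\le Ce^{(1-\kappa')|m|^2/2}.$$

*Proof.* The convolution of $h_m$ with the density of $Q_m$ has Fourier transform $\varphi_m$, so it equals $k_m$. With (S3) this gives the identity.

On the support of $\varphi_m$ we have $|u|\le|m|+1$ and $|v|\le1$. Hence $q_m\le(|m|+2)^2$ there, and the derivatives of $q_m$ are $O(1+|m|)$. Lemma 2(i) gives $\|h_m\|_{L^1}\le Ce^{|m|^2/2+C|m|}$.

Comparing Fourier transforms shows that $h_m=\sum_{|m'-m|\le2}h_m*k_{m'}$. Apply (S3), and Lemma 3 at a rate strictly between $\kappa'$ and $\kappa$. The gap between the rates absorbs the factors $e^{C|m|}$. ∎

### B. Averaging over assignments

A *sample* consists of a classical variable and possibly a quantum system.

**Lemma 5.** *Consider independent, identically prepared samples. Let $O$ be a bounded observable on $N$ of them. For $I\subseteq\{1,\dots,N\}$, let $O_I$ be the observable obtained by taking the expectation over the samples outside $I$. Suppose $\|O_I\|\le2B^{|I|}$ for all $I$, with $B\ge1$.*

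*Let $0<\epsilon\le1$ and $M\ge16N^2B^2/\epsilon^2$. Let $\bar O$ be the average of $O$ over all ordered choices of $N$ distinct samples out of $M$. Then $\bar O$ has mean $\langle O\rangle$ and variance at most $\epsilon^2/2$.*

*Proof.* The statement about the mean is immediate. The second moment is the average of $\langle O'O''\rangle$, where $O'$ and $O''$ are two independent random placements of $O$.

If the placements are disjoint, this term equals $\langle O\rangle^2$. Suppose they share $k\ge1$ samples. Each unshared sample is acted on by only one factor, so its expectation can be taken first. This leaves the expectation of a product of two observables of norm at most $2B^k$. Thus $|\langle O'O''\rangle|\le4B^{2k}$.

The probability of sharing $k$ samples is at most $\binom Nk(N/M)^k\le(N^2/M)^k/k!$. Therefore

$$\operatorname{Var}\bar O\le4\big(e^{N^2B^2/M}-1\big)\le 8N^2B^2/M\le\epsilon^2/2 .\qquad∎$$

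### C. Proof of Theorem 1(a)

We prove the statement for either response and any $\gamma>2/\kappa$. Put $\sigma_p=\int p(d\alpha)\bigotimes_{j=1}^n\sigma_{\alpha_j}$. The acceptance probability has the form $\operatorname{Tr}[A\sigma_p^{\otimes N}]$ with a known operator $0\le A\le1$. For loss this is Lemma 1(i).

Set $\kappa''=2/\gamma$ and choose $\kappa'\in(\kappa'',\kappa)$. Let

$$\mathcal Z=\sum_me^{-(\kappa'-\kappa'')|m|^2/2},\qquad C_1=C\mathcal Z,$$

where $C\ge1$ is a constant valid in Lemmas 3 and 4. Define $\delta$, $R$ and $B$ by

$$\delta=\frac{\epsilon}{4N}=C_1^ne^{-\kappa''R^2/2},\qquad B=C_1^ne^{(1-\kappa'')R^2/2}. \tag{S4}$$

For each use, send in vacuum. Draw $\mathbf m=(m_1,\dots,m_n)$ with probability $w(\mathbf m)=\mathcal Z^{-n}e^{-(\kappa'-\kappa'')|\mathbf m|^2/2}$. Apply measurement $m_j$ to mode $j$ and call the outcome $Y_j$. From this classical record form the operator

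$$S=\frac{\mathbf 1_{|\mathbf m|\le R}}{w(\mathbf m)}\bigotimes_{j=1}^nS_{m_j}(Y_j).$$

Lemma 4 gives $\|S\|_1\le B$. Given $\alpha$ and $\mathbf m$, the outcomes $Y_j$ are independent, so

$$\mathbb ES=\sum_{|\mathbf m|\le R}\int p(d\alpha)\bigotimes_jU_{\alpha_j}\sigma[k_{m_j}]U_{\alpha_j}^\dagger .$$

By Lemma 3, the sum over all $\mathbf m$ equals $\sigma_p$, and

$$\|\mathbb ES-\sigma_p\|_1\le\sum_{|\mathbf m|>R}C^ne^{-\kappa'|\mathbf m|^2/2}\le C_1^ne^{-\kappa''R^2/2}=\delta . \tag{S5}$$

For $N$ records define the real function

$$O=\operatorname{Re}\operatorname{Tr}\big[A\,S^{(1)}\otimes\cdots\otimes S^{(N)}\big].$$

Its partial expectations obey $|O_I|\le B^{|I|}(1+\delta)^N\le2B^{|I|}$. Its bias is at most $(1+\delta)^N-1\le2N\delta=\epsilon/2$. By Lemma 5, $\bar O$ has mean squared error below $\epsilon^2$ as soon as

$$M\ge\frac{16N^2B^2}{\epsilon^2}=\frac{B^2}{\delta^2}=e^{R^2}=\Big(\frac{4C_1^nN}{\epsilon}\Big)^{\gamma}.\qquad∎$$

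### D. Proof of Theorem 1(b)

Use the loss response and the parameters (S4), enlarging $C$ if necessary. Extend $\Lambda_f$ linearly to $f\in L^1$, and define

$$\mathcal T=\sum_{|\mathbf m|\le R}\bigotimes_j\big(\Lambda_{k_{m_j}}\circ\mathcal L_\eta\big).$$

By Lemma 1(i), $\Lambda_{k_m}\circ\mathcal L_\eta=\mathcal B(\,\cdot\otimes\sigma[k_m])$. The estimate in (S5) therefore gives $\|\mathcal T-\mathcal L_\eta^{\otimes n}\|_\diamond\le\delta$.

Let $\Pi$ project one mode onto at most $E$ photons. For $X=\Pi X\Pi$, the characteristic function of $\Lambda_{k_m}\circ\mathcal L_\eta(X)$ is

$$\varphi_m(\beta)\,e^{-(1-\eta)|\beta|^2/2}\chi_X(\sqrt\eta\,\beta)=e^{-|\beta|^2/2}\operatorname{Tr}[XF_m(\beta)],$$

where $F_m(\beta)=\varphi_m(\beta)\,e^{\eta|\beta|^2/2}\,\Pi D(\sqrt\eta\,\beta)\Pi$. It follows that

$$\Lambda_{k_m}\circ\mathcal L_\eta(X)=\int\operatorname{Tr}[X\check F_m(\alpha)]\;|\alpha\rangle\langle\alpha|\,d^2\alpha .$$

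We have $\eta<1-\kappa'$. Together with (S2), this gives, in operator norm,

$$\|F_m\|_{C^0}\le Ce^{(1-\kappa')|m|^2/2},\qquad\|F_m\|_{C^4}\le C(E+1)^2e^{(1-\kappa')|m|^2/2}.$$

Lemma 2(i) yields $\int\|\check F_m\|\le C(E+1)e^{(1-\kappa')|m|^2/2}$. Put $H(\alpha)=\sum_{|\mathbf m|\le R}\bigotimes_j\check F_{m_j}(\alpha_j)$. On the allowed inputs,

$$\mathcal T(X)=\int\operatorname{Tr}[XH(\alpha)]\;|\alpha\rangle\langle\alpha|\,d^{2n}\alpha,\qquad B':=\int\|H(\alpha)\|\,d^{2n}\alpha\le(E+1)^nB .$$

The classical learner draws $\alpha$ with density $\|H(\alpha)\|/B'$ and sends in $|\alpha/\sqrt\eta\rangle$. Its sample consists of $\alpha$ and the output state $\mathcal N(|\alpha\rangle\langle\alpha|)$. Consider the linear map

$$\mathcal R_\alpha(X\otimes\tau)=B'\,\frac{\operatorname{Tr}[XH(\alpha)]}{\|H(\alpha)\|}\,\tau .$$

It does not depend on $\mathcal N$, and its diamond norm is $B'$. When it is supplied with a sample and the expectation is taken, it acts on $X$ as $\mathcal N\circ\mathcal T$.

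In the expression for the acceptance probability, replace the $i$th use of the device by $\mathcal R_{\alpha_i}$ supplied with the $i$th sample. The result is a bounded linear functional of the state of the $N$ samples. Its real part is the expectation of a known observable $O$.

The other operations of the protocol have diamond norm at most one, and $\|\mathcal N\circ\mathcal T\|_\diamond\le1+\delta$. Hence $\|O_I\|\le2[(E+1)^nB]^{|I|}$. Replacing the uses one at a time bounds the bias by $(1+\delta)^N-1\le\epsilon/2$. Measuring $\bar O$ and applying Lemma 5 with $(E+1)^nB$ in place of $B$ completes the proof. ∎

### E. Proof of Corollary 1

For item 1, take $\epsilon=1/12$ and compare the estimate with $1/2$. Chebyshev's inequality bounds the error probability by $1/4$.

For item 2, consider for each net point the event that the quantum estimate lies within $2\epsilon$ of it. The same classical record serves all $L$ events. Medians over $O(\log L)$ records estimate all their probabilities to better than $1/6$, with probability at least $2/3$. Output a point whose estimate exceeds $1/2$. The net point nearest to $\theta(p)$ qualifies. Any qualifying event has probability above $1/3$, so it intersects the success event of the quantum protocol. The output is therefore within $3\epsilon$ of $\theta(p)$.

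For item 3, let the protocol test the projector $\Pi^{\otimes n}$ before each use and reject if the test fails. For a state $\tau$ and a projector $P$, the gentle-measurement bound is

$$\|\tau-P\tau P\|_1\le2\sqrt{\operatorname{Tr}[\tau(1-P)]}. \tag{S6}$$

Insert the tests from the last use to the first, so that each acts on a state of the original protocol. By (S6) and Markov's inequality, the acceptance probability changes by at most $2N\sqrt{\bar E/(E+1)}$. This is at most $1/24$ for some $E=O(\bar EN^2+1)$. Apply Theorem 1(b) with $\epsilon=1/24$. ∎

## S3. Information Theoretic Lower Bounds

### A. A bound for all classical probes

On the input $|z\rangle$ the device outputs $D(\sqrt\eta z)\rho_pD(\sqrt\eta z)^\dagger$. Every $M$-use classical-probe protocol, adaptive or not, is therefore a measurement on $\rho_p^{\otimes M}$.

**Lemma 6.** *Let $\rho_0,\rho_1,\tau$ be states. Suppose that either*

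*(i) $\rho_1-\rho_0=c\operatorname{Im}(\tau W)$ with $W$ unitary, and $\tau\le K(\rho_0+\rho_1)$; or*

*(ii) $\rho_1=(1-c)\rho_0+c\tau$, and $\tau\le K\rho_0$.*

*Then distinguishing $\rho_0$ from $\rho_1$ with probability $2/3$ requires at least $1/(9Kc^2)$ copies.*

*Proof.* Let a finite POVM $\{A_j\}$ have outcome distributions $P_0,P_1$. In case (i), the Cauchy–Schwarz inequality gives

$$(P_1(j)-P_0(j))^2\le c^2\operatorname{Tr}[A_j\tau]\operatorname{Tr}[A_jW^\dagger\tau W].$$

In case (ii),

$$\sum_j\frac{(P_1(j)-P_0(j))^2}{P_0(j)}\le c^2\sum_j\frac{\operatorname{Tr}[A_j\tau]^2}{P_0(j)} .$$

In both cases the bound on $\tau$ gives

$$\sum_j\Big(\sqrt{P_1(j)}-\sqrt{P_0(j)}\Big)^2\le\sum_j\frac{(P_1(j)-P_0(j))^2}{P_0(j)+P_1(j)}\le Kc^2 .$$

The fidelity $\mathsf F=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$ is the infimum of $\sum_j\sqrt{P_0(j)P_1(j)}$ over POVMs [18]. Thus $1-\mathsf F\le Kc^2/2$.

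The squared trace distance between the $M$-copy states is at most $1-\mathsf F^{2M}$ [18], which is at most $MKc^2$. Success requires trace distance at least $1/3$. ∎

### B. The fringe and its mask

For $\omega\ge1$, let $\mu$ be the centred Gaussian measure of variance $\omega^2$ on the real axis. As in Ref. [4], we modulate it by a fringe:

$$f_\pm(dx)=(1\pm\sin\omega x)\,\mu(dx).$$

Note that $\int\sin^2(\omega x)\,d\mu\ge1/4$. The vacuum outputs are $\rho_\mu\pm\operatorname{Im}X_\omega$, where $X_\omega=\int e^{i\omega x}|x\rangle\langle x|\,\mu(dx)$. Gaussian integration gives

$$\chi_{\rho_\mu}(u+iv)=e^{-u^2/2-(1+4\omega^2)v^2/2},\qquad \chi_{X_\omega}(u+iv)=e^{-(u^2+v^2)/2-\omega^2(2v+\omega)^2/2}.$$

Completing the square shows that $\chi_{X_\omega}(\beta)=c\,\chi_{\rho_\mu}(\beta+2iy_0)$, with

$$y_0=\frac{\omega^3}{1+4\omega^2}\ge\frac\omega4-\frac1{16\omega},\qquad c=e^{-\omega y_0/2}\le e^{1/32}e^{-\omega^2/8}.$$

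Let the mask $\nu$ be $\mu$ translated by $iy_0$. By (S1),

$$X_\omega=c\,D(iy_0)\rho_\mu D(iy_0)=c\,\rho_\nu D(2iy_0). \tag{S7}$$

*Classical cost.* By (S7), the outputs for $f_\pm$ have trace distance at most $c$. Hence

$$N_C(f_\pm)\ge\frac1{3c}=\Omega(e^{\omega^2/8}). \tag{S8}$$

Define the masked pair $p_\pm=\tfrac12f_\pm+\tfrac12\nu$. Its two outputs differ by $c\operatorname{Im}(\rho_\nu D(2iy_0))$, and their sum is at least $\rho_\nu$. Lemma 6(i) with $K=1$ gives

$$N_C(p_\pm)\ge\frac1{9c^2}\ge\frac{e^{\omega^2/4}}{10}. \tag{S9}$$

*Cost at gain $g$.* We use a windowed version of the receiver in Ref. [7]. Take $\omega$ large and put

$$t_0=\frac{\omega}{4g},\qquad J_\pm=\Big[\pm t_0-\frac1{t_0},\ \pm t_0+\frac1{t_0}\Big],\qquad \xi=\frac{e^{-2t_0^2}}{t_0}.$$

Define $(T\phi)(t)=\mathbf 1_{J_+}(t)\,\phi(t-2t_0)$ and $Z=-i(T-T^\dagger)$. Then $Z^2$ is the projector onto $\hat y\in J_+\cup J_-$.

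The state $|gx\rangle$ has wave function $e^{-2igxt}\psi(t)$, and $\psi(t)^2=\Theta(e^{-2t_0^2})$ on both windows. Therefore

$$\langle gx|Z|gx\rangle=b\sin\omega x,\qquad \langle gx|Z^2|gx\rangle=O(\xi),$$

where $b=2\int_{J_+}\psi(t)\psi(t-2t_0)\,dt=\Theta(\xi)$.

Under $f_\pm$ the means of $Z$ differ by $\Omega(\xi)$, and its variance is $O(\xi)$. By Chebyshev's inequality, the sample mean distinguishes the hypotheses with probability $3/4$ from

$$O(1/\xi)=O\big(\omega\,e^{\omega^2/(8g^2)}\big) \tag{S10}$$

copies of the state at gain $g$.

### C. A mask that any gain can remove

The next lemma uses the classical theory of coherent states on a lattice [19].

**Lemma 7.** *For each $g>1$ there are a probability measure $\varpi$ on $\mathbb C$, a constant $K$ and a unit vector $|\phi\rangle$ such that*

$$|0\rangle\langle0|\le K\rho_\varpi,\qquad\langle\phi|\rho^g_\varpi|\phi\rangle=0,\qquad\langle\phi|0\rangle\ne0 .$$

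*Proof.* Fix $1<\theta<g^2$ and let $\mathbb L=\sqrt{\pi/\theta}\,(\mathbb Z+i\mathbb Z)$. The Weierstrass sigma function $\varsigma$ of $\mathbb L$ is entire, has simple zeros exactly on $\mathbb L$, and satisfies $\varsigma'(0)=1$. Moreover, $|\varsigma(z)|e^{-\theta|z|^2/2}$ is $\mathbb L$-periodic [19]. In particular, $|\varsigma'(\ell)|=e^{\theta|\ell|^2/2}$ for $\ell\in\mathbb L$.

For $w\in\mathbb C$, integrate $e^{\bar wz}/\varsigma(z)$ around large squares running midway between lattice lines. The integrals tend to zero. The residue theorem gives $\sum_{\ell}e^{\bar w\ell}/\varsigma'(\ell)=0$.

The absolutely convergent sum $\sum_\ell e^{|\ell|^2/2}\varsigma'(\ell)^{-1}|\ell\rangle$ is thus orthogonal to every coherent state $|w\rangle$, so it vanishes. Hence

$$|0\rangle=\sum_{\ell\ne0}c_\ell|\ell\rangle,\qquad|c_\ell|=e^{-(\theta-1)|\ell|^2/2}.$$

Let $\varpi$ give each $\ell\ne0$ a weight proportional to $|c_\ell|$. The Cauchy–Schwarz inequality proves the first claim with $K=(\sum_\ell|c_\ell|)^2$.

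Since $\theta<g^2$, the entire function $\varsigma(z/g)/z$ is square integrable against $e^{-|z|^2}$. By the Bargmann representation, there is a unit vector with $\langle\phi|z\rangle\propto e^{-|z|^2/2}\varsigma(z/g)/z$. This amplitude vanishes at $z=g\ell$ for every $\ell\ne0$, and it does not vanish at $z=0$. ∎

### D. Proof of Theorem 2

The upper bound is Corollary 1. Put $g^2=1/(1-\eta)$. By the remark after Lemma 1, it suffices to give the quantum tests on copies of $\rho_p^g$.

*One mode, $\eta\ge1/2$.* Use the pair $p_\pm$. In the state $\rho^g_\nu$, the quadrature $\hat y$ is Gaussian with variance $1/4$ and mean $gy_0\ge g^2t_0-1/t_0$. Since $g^2\ge2$, this mean lies at distance at least $t_0-2/t_0$ from both windows.

The mask therefore adds only $O(\xi)$ to $\langle Z^2\rangle$. It adds the same amount to $\langle Z\rangle$ under both hypotheses. So (S10) still bounds $N_Q$, while (S9) bounds $N_C$. Letting $\omega\to\infty$ gives $\Gamma\ge2g^2$.

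*Two or more modes.* Leave all but two modes undisplaced, and use

$$\tilde p_\pm=\tfrac12\,f_\pm\times\delta_0+\tfrac12\,\nu\times\varpi .$$

By (S7) and Lemma 7, Lemma 6(i) applies with $\tau=\rho_\nu\otimes|0\rangle\langle0|$ and $W=D(2iy_0)\otimes1$. Thus $N_C=\Omega(e^{\omega^2/4})$.

At gain $g$, measure $Z\otimes|\phi\rangle\langle\phi|$. The mask always gives the outcome zero. On the fringe, the first two moments of $Z$ are multiplied by the positive constant $|\langle\phi|0\rangle|^2$. So (S10) holds again, and $\Gamma\ge2g^2$.

*One mode, any $\eta>0$.* Test $\varpi$ against $(1-\lambda)\varpi+\lambda\delta_0$. Projecting onto $|\phi\rangle$ gives $N_Q=O(1/\lambda)$. Lemma 6(ii) gives $N_C=\Omega(1/\lambda^2)$. Letting $\lambda\to0$ gives $\Gamma\ge2$. ∎

## S4. One Quadrature: Proof of Theorem 3

The squeezed vacuum has wave function $\psi_V(t)=(2V/\pi)^{1/4}e^{-Vt^2}$. A fixed squeezing unitary maps $e^{-2ixt}\psi_V(t)$ to the coherent state $|x/\sqrt V\rangle$. By Lemma 1(i), both kinds of protocol are therefore measurements on $N$ copies of $\Lambda_p(|\psi_V\rangle\langle\psi_V|)$. We prepare these copies by quantum rejection sampling [20].

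Define $R$ by $e^{-2VR^2}=\epsilon^2/N$. To each vacuum output, apply a measurement whose successful Kraus operator is

$$G=\mathbf 1_{|\hat y|\le R}\;e^{(1-V)(\hat y^2-R^2)}\le1 .$$

This operator commutes with $D(x)$ for real $x$, and

$$G\psi=V^{-1/4}e^{-(1-V)R^2}\,\mathbf 1_{|t|\le R}\,\psi_V .$$

The weight of $\psi_V$ outside $[-R,R]$ is at most $e^{-2VR^2}=\epsilon^2/N$. So the success probability is at least $\tfrac12(\epsilon^2/N)^{1/V-1}$. It does not depend on $x$, so the accepted displacements remain independent with law $p$.

Given $x$, each accepted state has squared overlap at least $1-\epsilon^2/N$ with $D(x)\psi_V$. Thus $N$ accepted states are within trace distance $\epsilon$ of the target.

The expected number of uses needed for $N$ successes is at most $2\epsilon^2(N/\epsilon^2)^{1/V}$. By Markov's inequality, the stated budget runs out with probability at most $2\epsilon^2\le\epsilon$. This proves the simulation.

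Taking a small constant $\epsilon$ and a majority vote gives $\Gamma\le1/V$. Equations (S8) and (S10), with $g^2=1/V$, give $\Gamma\ge1/V$. ∎

Excess noise in the antisqueezed quadrature is a random displacement, which commutes with the channel. The upper bound therefore also covers such impure probes.

## S5. Fixed Probes: Proof of Theorem 4

For $\kappa(\rho)>0$, the upper bound follows from Sec. S2 C applied to the fixed-probe response.

For the lower bound, take any $\beta$ with $|\beta|\ge1$. Choose the axes so that $\beta=i\omega/2$, which gives $e_\beta(x)=e^{i\omega x}$ for real $x$. Choose a contraction $W$ on the ancilla with $\operatorname{Tr}[W\chi_\rho(\beta)]=\|\chi_\rho(\beta)\|_1$.

The observable $\operatorname{Im}(D(\beta)\otimes W)$ has norm at most one. After a real displacement $x$, its mean is $\|\chi_\rho(\beta)\|_1\sin\omega x$. Its means under $p_\pm$ therefore differ by at least $\|\chi_\rho(\beta)\|_1/4$. Together with (S9),

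$$N_Q=O\big(\|\chi_\rho(\beta)\|_1^{-2}\big),\qquad N_C\ge e^{|\beta|^2}/10 . \tag{S11}$$

This step needs no moment assumption. If $\kappa(\rho)<1$, let $\beta$ run through a sequence attaining the lower limit in its definition. Then $\Gamma\ge1/\kappa(\rho)$, including $\Gamma=\infty$ when $\kappa(\rho)=0$.

If $\kappa(\rho)=1$, test $\delta_0$ against $(1-\lambda)\delta_0+\lambda\delta_{x}$. Then $N_C\ge1/(3\lambda)$. For sufficiently large $x$, homodyne detection of the probe gives $N_Q=O(1/\lambda)$. Hence $\Gamma\ge1$.

The vacuum has $\kappa=\Gamma=1$. The single-photon state has $\chi(\beta)=(1-|\beta|^2)e^{-|\beta|^2/2}$, so $\kappa=1$. Let $p_0$ be uniform on the unit circle, and test it against $(1-\lambda)p_0+\lambda\delta_0$. Since $\langle1|D(\alpha)|1\rangle=0$ on that circle, projecting onto $|1\rangle$ gives $N_Q=O(1/\lambda)$. The vacuum output $\rho_{p_0}$ is a Poisson mixture of Fock states, so $|0\rangle\langle0|\le e\,\rho_{p_0}$. Lemma 6(ii) gives $N_C=\Omega(1/\lambda^2)$. Thus the single-photon state has $\Gamma=2$. ∎

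*The two superpolynomial examples.* For the cubic-phase state $e^{it^3}\psi(t)$, a Gaussian integral gives

$$|\chi(u+iv)|=\Big(1+\frac{9v^2}4\Big)^{-1/4}\exp\Big[-\frac{v^2}2-\frac{2u^2}{4+9v^2}\Big].$$

At $v=\sqrt u$ this is $e^{-O(u)}$. By (S11), $N_Q=e^{O(u)}$ and $N_C\ge e^{u^2}/10$.

The wave function $e^{-|t|}$ has mean photon number $1/4$, and $\chi(u)=1/(1+u^2)$ for real $u$. By (S11), $N_Q=O(u^4)$ and $N_C\ge e^{u^2}/10$.

## S6. Many Modes: Proof of Theorem 5

We combine the standard random-coding and covering arguments [21]. Fix a gain $g'>1$ available from Lemma 1(ii), and put $\bar n=g'^2$. Let $\tau_s$ be the thermal state of mean photon number $s$. Its entropy is $\mathsf h(s)=(1+s)\log(1+s)-s\log s$. Choose

$$1<s_1<s_2<\bar n,\qquad\mathsf h(s_1)<r<\mathsf h(s_2),\qquad L=\lceil e^{rn}\rceil .$$

Let $p_0$ be the circular Gaussian with independent coordinates and $\mathbb E|\alpha_j|^2=1$. Then $\rho_{p_0}=\tau_1^{\otimes n}$ and $\rho^{g'}_{p_0}=\tau_{\bar n}^{\otimes n}$. Draw $L$ points $\alpha^{(l)}$ independently from $p_0$, and let $p_1$ be uniform on them.

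*Quantum cost.* Project one copy at gain $g'$ onto the span of the $L$ states $|g'\alpha^{(l)}\rangle$. Under $p_1$ this always succeeds. Under $p_0$, total photon numbers below $s_2n$ have probability $o(1)$. All other eigenvalues of $\tau_{\bar n}^{\otimes n}$ are at most

$$\exp\{-n[\log(1+\bar n)+s_2\log(1+1/\bar n)]\}\le e^{-n\mathsf h(s_2)},$$

by nonnegativity of relative entropy. The projection then succeeds with probability at most $o(1)+Le^{-n\mathsf h(s_2)}=o(1)$. So $N_Q=1$ for large $n$, for every choice of the points.

*Classical cost.* Let $P$ project onto total photon number at most $s_1n$. The eigenvalues of $\tau_{s_1}^{\otimes n}$ on its range are at least $e^{-n\mathsf h(s_1)}$, so $P$ has rank at most $e^{n\mathsf h(s_1)}$. Chernoff's bound gives $\operatorname{Tr}[\rho_{p_0}(1-P)]\le e^{-c'n}$ for some $c'>0$.

Averaging over the points, $\mathbb E\rho_{p_1}=\rho_{p_0}$ and $\mathbb E\|\rho_{p_1}-\rho_{p_0}\|_2^2\le1/L$. Apply (S6) to both states, and the Cauchy–Schwarz inequality on the range of $P$. This gives

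$$\mathbb E\|\rho_{p_1}-\rho_{p_0}\|_1\le\sqrt{e^{n\mathsf h(s_1)}/L}+4e^{-c'n/2}=e^{-\Omega(n)} .$$

Fix a choice of points that meets this bound. Trace distance grows at most linearly with the number of copies, so $N_C\ge e^{\Omega(n)}$. ∎
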